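# Sparse Additive Secret Sharing with Perfect Privacy against Colluding Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how sparse the shares of a matrix over $\mathbb F_q$ can be when $n$ shares must add up to the matrix and any $z$ of them must leak nothing. Linear schemes need $(z+1)(1-1/q)$ non-zero symbols per matrix entry. We show that, for all $1\le z<n$ and all $q$, the minimum expected number is

$$\Theta\left(\min\left\{z,\ 1+\frac{z^2}{n}+\frac{\ln q}{\ln(2+n\ln q/z^2)}\right\}\right).$$

When $n/(qz^2)\to\infty$, the minimum is $2(1-1/q)+o(1)$, the value of the two-share one-time pad. When $q$ grows as a fixed non-integer power of $n/z^2$, we find the exact limit, which is a staircase function of the exponent. For fields of fixed characteristic and linear decoding, tolerating $\xi$ stragglers adds $\xi$ to the expression above, up to constant factors. Our constructions are existential and their constants are large.

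## I. Introduction

Sparse matrices are cheap to store and to multiply, and it is natural to want the same of their secret shares. The one-time pad splits a private matrix $\mathbf A$ into two uniformly distributed shares and therefore offers no sparsity. Xhemrishi, Egger and Bitar [1] make both shares sparse by drawing the pad dependently on $\mathbf A$. They minimize the resulting leakage and then spread pieces of the two shares over $n$ non-colluding nodes.

Our goal is to find out what the $n$ nodes can achieve if they are used in the sharing itself. We write $\mathbf A=\mathbf R_1+\dots+\mathbf R_n$ and require that any $z$ shares leak nothing. An obvious solution shares each entry among $z+1$ random nodes and gives zeros to the others. This looks hard to improve, since an entry with at most $z$ non-zero shares may lie entirely with one coalition. However, that coalition does not know that it holds all the non-zero shares.

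For example, let $q=2$, $z=2$ and let $n\ge3$ be odd. Share $1$ as the all-one vector with probability $(n-1)^{-2}$, and as a random vector of weight one otherwise. Share $0$ as a random vector of weight two with probability $n/(2n-2)$, and as the zero vector otherwise. Both distributions are permutation invariant and their weights have the same first two moments, so two nodes learn nothing. The expected weight is only $n/(n-1)$.

Classical secret sharing [5], [6] produces dense shares. Sparse shares were introduced in [2] for two non-communicating clusters, and were studied for one cluster in [1], [3], [4]. In [4] it is shown that perfect privacy excludes sparsity when $z=1$ and two shares determine the secret, and the case $z>1$ is left open. Our schemes avoid that obstruction by decoding from more than $z+1$ shares.

The closest techniques come from approximate degree, whose connection to secret sharing was established in [7], see also [8]. The idea of balancing light strings with rare heavy ones appears in the dual polynomials of Bun and Thaler [9]. Sherstov [10, Sec. 4] uses it to encode many symbols by locally indistinguishable distributions concentrated on binary strings of constant weight. There the symbol is read from a coloring of the light strings and need not be recoverable from the heavy ones. For $q=2$, our problem is closely related to the linear program behind Tietäväinen's covering radius bound [11]. The upper bound $O(1+z^2/n)$ in that case can be derived from the zeros of Krawtchouk polynomials, and we do not claim it as new.

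In this work, every share vector must add up to the secret exactly, over an arbitrary finite field. We determine the minimum expected weight up to absolute constants in all three parameters (Theorem 1). The lower bound holds for every decoder. We find exact limits when $n/z^2\to\infty$ and $q$ is either $o(n/z^2)$ or a non-integer power of $n/z^2$ (Theorem 2). We then allow stragglers, with bounds that match for fixed characteristic (Theorem 3).

Section II gives the model. Section III treats additive schemes and Section IV treats stragglers. Section V lists what remains open.

## II. Preliminaries

*Notation:* Random variables are written $\mathtt A,\mathtt X,\mathtt Y$, and $\mathrm{wt}(x)$ is the Hamming weight of $x$. Constants in $O$, $\Omega$ and $\Theta$ are absolute unless a parameter is said to be fixed. Throughout, $1\le z<n$ and

$$K\triangleq\frac n{z^2},\qquad \Phi\triangleq1+\frac1K+\frac{\ln q}{\ln(2+K\ln q)}.$$

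A *measure* $\mu$ on a finite set is a complex-valued function, and its *mass* is the sum of its values. For a function $P$ we put $P(\mu)=\sum_xP(x)\mu(x)$.

A function on $\mathbb F_q^n$ has *degree at most $d$* if it is a sum of functions that each depend on at most $d$ coordinates. Degree bounds add under multiplication, and $\mathrm{wt}$ has degree one. We write $\mu\equiv\nu$ if $P(\mu)=P(\nu)$ for all $P$ of degree at most $z$. Equivalently, the marginals on any $z$ coordinates agree.

**Definition 1.** A *scheme* consists of probability mass functions (PMFs) $\mu_a$ on $\mathbb F_q^n$, for $a\in\mathbb F_q$, and a decoder $D:\mathbb F_q^n\to\mathbb F_q$. We require that $D=a$ on the support of $\mu_a$ and that $\mu_a\equiv\mu_b$ for all $a,b$. The *weight* of the scheme is the mean $\mathrm{wt}(\mu_a)$, which does not depend on $a$. The scheme is *additive* if $D(x)=\sum_ix_i$. The minimum weight of an additive scheme is denoted by $W=W(n,z,q)$.

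*System model:* As in [1], the entries of $\mathbf A\in\mathbb F_q^{r\times\ell}$ are i.i.d. Each is zero with probability $s\in(0,1)$, the sparsity level, and is otherwise uniform on $\mathbb F_q^*$. The shares $\mathbf R_i\in\mathbb F_q^{r\times\ell}$ sum to $\mathbf A$, and any $z$ of them are independent of $\mathbf A$.

The minimum expected number of non-zero entries in all shares together is exactly $r\ell W$. Indeed, any joint encoding induces an additive scheme at each position. Conversely, an optimal scheme can be applied independently to all entries. Permuting the nodes at random for each entry gives every share the sparsity level $1-W/n$.

Uniform additive sharing among $z+1$ nodes shows that

$$W\le(z+1)(1-1/q).\tag{1}$$

No scheme whose shares are linear in the secret and in uniform randomness does better. In such a scheme, privacy forces each share to be identically zero or uniform, and at least $z+1$ shares must be uniform.

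**Remark 1.** Like the two shares in [1], our shares have the shape of $\mathbf A$ and are decoded entry by entry. Ramp schemes [6] instead pack several entries into smaller dense shares. They lie outside this model, and we claim no advantage over them in stored bits.

## III. Minimizing the Weight for Zero Leakage

### A. Lower Bound

Let $T_m$ be the Chebyshev polynomial of degree $m$ and put $F_m(y)=(1-T_m(1-2y))/(2m^2y)$. This is a polynomial of degree $m-1$ with $F_m(\sin^2\phi)=\sin^2(m\phi)/(m\sin\phi)^2$. From this identity and its hyperbolic version,

$$F_m(0)=1,\qquad 0\le F_m(y)\le\min\Big\{1,\frac1{m^2y}\Big\}\ \text{ on }(0,1],\qquad F_m(y)\ge1\ \text{ for }y<0.\tag{2}$$

Let $N_j(a,x)$ count the $j$-subsets $\mathcal S$ of the support of $x$ such that $x$, set to zero outside $\mathcal S$, decodes to $a$. As a function of $x$ it has degree at most $j$, and $\sum_aN_j(a,x)=\binom{\mathrm{wt}(x)}j$.

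Suppose that the secret $\mathtt A$ is uniform on a set $\mathcal A$ and that $\mathtt X$ is its share vector. If every $f(a,\cdot)$ has degree at most $z$, privacy gives

$$\mathbb E f(\mathtt A,\mathtt X)=\frac1{|\mathcal A|}\sum_{a\in\mathcal A}\mathbb Ef(a,\mathtt X).\tag{3}$$

Part (a) of the next lemma parallels direct product bounds for quantum search [13]. Part (b) uses Chebyshev factors with prescribed zeros, in the spirit of [12].

**Lemma 1.** *Consider any scheme of weight $\bar w$, with $\mathtt A$ uniform on $\mathbb F_q$ and $\mathtt Y=\mathrm{wt}(\mathtt X)$. Let $k\ge1$ be an integer and $\Lambda=e(1+4kK)$.*

*(a) If $k\le z$, then $q\Pr\{\mathtt Y\le k\}\le e(1+\bar w/k)\Lambda^{k-1}$.*

*(b) If $k\le1/(256K)$, then $q\Pr\{\mathtt Y\le k\}\le1$.*

*Proof.* Let $Q$ be a polynomial of degree at most $z-k$ with $Q(0)=1$ and $0\le Q\le1$ on $[0,n]$. The function $f(a,x)=\sum_{j=0}^kN_j(a,x)Q(\mathrm{wt}(x)-j)$ has degree at most $z$ and is a sum of non-negative terms. If $\mathtt Y\le k$, the term $j=\mathtt Y$ of $f(\mathtt A,\mathtt X)$ equals one. By (3),

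$$q\Pr\{\mathtt Y\le k\}\le\mathbb E\,G(\mathtt Y),\qquad G(y)\triangleq\sum_{j=0}^k\binom yjQ(y-j).$$

We use below that $\sum_{j\le k}\binom yj\le(ey/k)^k$ for $y\ge k$.

(a) Take $Q(y)=F_m(y/n)^k$ with $m=\lfloor z/k\rfloor\ge z/(2k)$. For $y\le k$ we have $G(y)\le2^k\le e\Lambda^{k-1}$. For $y>k$, put $\eta=\min\{1,n/(m^2(y-k))\}$. Then $ey\eta/k\le e(1+n/(m^2k))\le\Lambda$, so

$$G(y)\le(ey\eta/k)^k\le(ey/k)\Lambda^{k-1}.$$

Taking expectations proves (a).

(b) For $d=1,\dots,5k$, let $m_d=\lceil\frac\pi2\sqrt{n/d}\,\rceil$ and

$$g_d(y)=\frac12+\frac12T_{m_d}\Big(1-\frac{2y}d\sin^2\frac\pi{2m_d}\Big).$$

Then $g_d(0)=1$, $g_d(d)=0$ and $0\le g_d\le1$ on $[0,n]$. Take $Q(y)=F_m(y/n)^{2k}\prod_dg_d(y)$ with $m=\lceil\sqrt{n/k}\,\rceil$. This choice is allowed because

$$k+\deg Q\le k+2\sqrt{nk}+\pi\sqrt{5nk}+5k\le16\sqrt{nk}\le z.$$

For $y\le5k$, only the term $j=y$ of $G(y)$ can be non-zero, so $G(y)\le1$. For $y>5k$, (2) gives $G(y)\le(eyk/(y-k)^2)^k\le(5e/16)^k<1$. ∎

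**Lemma 2.** *Every scheme, with any decoder, has weight $\bar w\ge\min\{z,\Phi\}/523$.*

*Proof.* The zero vector decodes to only one secret, so $\bar w\ge1$. With $k=\lfloor1/(256K)\rfloor$, Lemma 1(b) gives $\bar w\ge(k+1)/2\ge1/(512K)$. This also holds if $k=0$.

Now let $k=\lfloor2\bar w\rfloor\ge\max\{2,\bar w\}$. If $k>z$, we are done. Otherwise, Markov's inequality gives $\Pr\{\mathtt Y\le k\}\ge1/2$, and Lemma 1(a) gives $q\le4\Lambda^k\le(2\Lambda)^k$.

If $k<\ln q$, then $\Lambda\le e(2+K\ln q)^2$ and hence $\ln q\le5k\ln(2+K\ln q)$. The last inequality is trivial if $k\ge\ln q$. Therefore $\Phi\le\bar w+512\bar w+10\bar w$. ∎

### B. Construction

We start by sharing the secret among $w$ random nodes, where $w$ may be far below $z$. We cancel the leakage by adding a small mass of heavier vectors. Forcing those vectors to have the correct sum creates a new, smaller leakage, and we repeat.

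Fix a real number $M$ with

$$\max\{26\ln q,\ 10^4/K\}\le M\le n/8,\tag{4}$$

and put $\rho_0=M/n$. Let $\delta$ be the point mass at $0\in\mathbb F_q$ and let $u$ be the uniform PMF. A *decoy* is a pair $(\rho,\psi)$, where $\rho\in[\rho_0,1/2]$ and $\psi$ is a PMF on $\mathbb F_q$. It stands for the product distribution

$$\theta^{\otimes n},\qquad\theta=(1-2\rho)\delta+\rho u+\rho\psi.$$

Its *price* is $\rho/\rho_0\ge1$. Its mean weight is at most $2M$ times its price.

A *combination* $\sigma$ assigns complex coefficients to finitely many decoys, and $\langle\sigma\rangle$ denotes the resulting measure. We define $\mathrm{cost}(\sigma)$ as the sum of the absolute coefficients times the prices. Real parts, absolute values and inequalities of combinations are taken coefficient by coefficient. Put

$$\|\mu\|\triangleq\inf\{\mathrm{cost}(\sigma):\langle\sigma\rangle\equiv\mu\}.$$

Call $P$ *admissible* if it has degree at most $z$ and $|P(\theta^{\otimes n})|\le\rho/\rho_0$ for every decoy. Measures modulo $\equiv$ form a finite-dimensional space whose dual consists of the functions of degree at most $z$. The Hahn–Banach theorem therefore gives

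$$\|\mu\|=\sup\{|P(\mu)|:P\text{ admissible}\},\tag{5}$$

where both sides are infinite outside the span of the decoys.

For a measure $v$ on $\mathbb F_q$, put $|v|_1=\sum_{g\ne0}|v(g)|$. Let $E_j(v)$ be the sum, over all $j$-subsets $\mathcal S$ of the coordinates, of the product measure with factor $v$ on $\mathcal S$ and $\delta$ elsewhere. Thus $(c\delta+v)^{\otimes n}=\sum_jc^{n-j}E_j(v)$. If $v$ has mass zero, then $E_j(v)\equiv0$ for $j>z$.

**Lemma 3.** *If $v$ has mass zero, then for all $0\le j\le n$ and $R\ge\rho_0$,*

$$\|E_j(v)\|\le7B(R)\Big(\frac{4|v|_1}R\Big)^j,\qquad B(R)\triangleq\frac R{\rho_0}e^{8z\sqrt R}.$$

*Proof.* We use Bernstein's growth inequality [14]: a complex polynomial of degree at most $z$ that is bounded by $1$ on $[-1,1]$ is bounded by $e^{z\operatorname{arcosh}\alpha}$ on the filled ellipse with foci $\pm1$ and semi-major axis $\alpha$. In particular, it is bounded by $e^{z\sqrt{2\epsilon}}$ within distance $\epsilon$ of $-1$.

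Fix an admissible $P$ and a PMF $\psi$, and put $b=u+\psi-2\delta$. The polynomial

$$f(\rho)=P\big((\delta+\rho b)^{\otimes n}\big)=\sum_jf_j\rho^j,\qquad f_j=P(E_j(b)),$$

has degree at most $z$ and satisfies $|f(\rho)|\le\rho/\rho_0$ on $[\rho_0,1/2]$. Hence the polynomial $(f(2\rho)-f(\rho))/\rho$ is bounded by $3/\rho_0$ on $[\rho_0,1/4]$. This interval has length at least $1/8$. Applying Bernstein's inequality with $\epsilon=32R$ bounds the same polynomial by $(3/\rho_0)e^{8z\sqrt R}$ on $|\rho|=R$. By Cauchy's estimate,

$$|f_j|R^j\le\frac{3B(R)}{2^j-1}\qquad(j\ge1).$$

Moreover, $|f_0|\le|f(\rho_0)|+\sum_{j\ge1}|f_j|R^j\le7B(R)$. For all $j$ and $\psi$ we thus have

$$|P(E_j(u+\psi-2\delta))|\le7B(R)R^{-j}.\tag{6}$$

This settles $j=0$. For $j\ge1$ we may assume $|v|_1=1$ by homogeneity. For $|\zeta|=1$, define a PMF by $\psi_\zeta(g)=(|v(g)|+\mathrm{Re}(\zeta v(g)))/2$ for $g\ne0$, with the remaining mass at $0$. Since $v$ has mass zero,

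$$u+\psi_\zeta-2\delta=b_0+(\zeta v+\zeta^{-1}\bar v)/4$$

for some $b_0$ independent of $\zeta$. The coefficient of $\zeta^j$ in $P(E_j(u+\psi_\zeta-2\delta))$ is therefore $4^{-j}P(E_j(v))$. As a Fourier coefficient, it obeys the bound (6). The claim follows from (5). ∎

For a measure $\mu$ on $\mathbb F_q^n$, let $\mu^{[a]}$ be $q$ times its restriction to $\{x:\sum_ix_i=a\}$. Summing over the non-trivial additive characters $\chi$ of $\mathbb F_q$, and multiplying pointwise, we have

$$\mu^{[a]}-\mu=\sum_{\chi\ne1}\overline{\chi(a)}\,\chi^{\otimes n}\mu.\tag{7}$$

**Lemma 4.** *For every combination $\sigma$ and every $a\in\mathbb F_q$,*

$$\big\|\langle\sigma\rangle^{[a]}-\langle\sigma\rangle\big\|\le\frac7{32q}\,\mathrm{cost}(\sigma).$$

*Proof.* It suffices to treat one decoy. For $\chi\ne1$, the measure $\chi u$ has mass zero, so the mass $c$ of $\chi\theta$ satisfies $|c|\le1-\rho$. Write $\chi\theta=c\delta+v$, where $v$ has mass zero and $|v|_1\le2\rho$. Lemma 3 with $R=32\rho$, together with $1-\rho\ge1/2$, gives

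$$\|(\chi\theta)^{\otimes n}\|\le7B(32\rho)\sum_j(1-\rho)^{n-j}4^{-j}\le448\frac\rho{\rho_0}e^{46z\sqrt\rho-n\rho}.$$

By (4), $n\sqrt\rho\ge100z$, so the exponential is at most $e^{-M/2}\le q^{-13}$. Now use (7) and $448q^{-12}\le7/(32q)$. ∎

**Lemma 5.** *For every integer $1\le w\le n$ and every $M$ satisfying (4),*

$$W\le w\Big(1-\frac1q\Big)+28\,qM\,e^{8\sqrt{M/K}}\Big(\frac{4w}M\Big)^w.$$

*Proof.* For $t=0,1,\dots$ we construct non-negative measures $\mu_{a,t}$ supported on $\{\sum_ix_i=a\}$, a non-negative measure $\nu_t$, real combinations $\sigma_{a,t}$ and a combination $\tau_t$ such that

$$\mu_{a,t}\equiv\nu_t+\langle\sigma_{a,t}\rangle,\qquad|\sigma_{a,t}|\le\tau_t\qquad\text{for all }a.\tag{8}$$

*Start.* Let $\nu_0=E_w(u)/\binom nw$, which places uniform symbols on $w$ random nodes, and let $\mu_{a,0}=\nu_0^{[a]}$. For $\chi\ne1$ we have $\chi^{\otimes n}\nu_0=E_w(\chi u)/\binom nw$. Lemma 3 with $R=\rho_0$ and the bound $\binom nw\ge(n/w)^w$ give

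$$\|\chi^{\otimes n}\nu_0\|\le\kappa\triangleq7e^{8\sqrt{M/K}}(4w/M)^w.$$

Choose combinations $\sigma_\chi$ of cost at most $q\kappa/(q-1)$ with $\langle\sigma_\chi\rangle\equiv\chi^{\otimes n}\nu_0$. Put $\sigma_{a,0}=\mathrm{Re}\sum_{\chi\ne1}\overline{\chi(a)}\sigma_\chi$ and $\tau_0=\sum_{\chi\ne1}|\sigma_\chi|$. Then (8) holds by (7), and $\mathrm{cost}(\tau_0)\le q\kappa$.

*Step.* The combination $\omega_a=\tau_t-\sigma_{a,t}$ satisfies $0\le\omega_a\le2\tau_t$. Put

$$\mu_{a,t+1}=\mu_{a,t}+\langle\omega_a\rangle^{[a]},\qquad\nu_{t+1}=\nu_t+\langle\tau_t\rangle.$$

Then $\mu_{a,t+1}-\nu_{t+1}\equiv\langle\omega_a\rangle^{[a]}-\langle\omega_a\rangle$. This measure is real, and its norm is at most $7\,\mathrm{cost}(\tau_t)/(16q)$ by Lemma 4. It is therefore represented by a real combination $\sigma_{a,t+1}$ of cost at most $\mathrm{cost}(\tau_t)/(2q)$. With $\tau_{t+1}=\sum_a|\sigma_{a,t+1}|$, condition (8) holds again and $\mathrm{cost}(\tau_{t+1})\le\mathrm{cost}(\tau_t)/2$.

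*Limit.* Prices are at least one and $\sum_t\mathrm{cost}(\tau_t)\le2q\kappa$. Hence $\langle\sigma_{a,t}\rangle\to0$, and the increasing sequences $\nu_t$ and $\mu_{a,t}$ have bounded mass. Their limits satisfy $\mu_a\equiv\nu$ for all $a$. The mass of $\nu$ is at least one, and

$$\mathrm{wt}(\nu)\le w(1-1/q)+2M\cdot2q\kappa.$$

Dividing every $\mu_a$ by the common mass gives the required additive scheme. ∎

### C. The Minimum Weight

We need one elementary fact. If $c\ge2$ and $t\ge c\Phi$, then

$$tK\ge c\qquad\text{and}\qquad t\ln(tK)\ge\tfrac c2\ln q.\tag{9}$$

The first bound is immediate. For the second, put $x=K\ln q$. Since $\ln(2+x)\le\sqrt{2+x}$, we have $tK\ge2+x/\ln(2+x)\ge\sqrt{2+x}$. Combine this with $t\ge c\ln q/\ln(2+x)$.

**Theorem 1.** *For all $1\le z<n$ and every prime power $q$,*

$$W(n,z,q)=\Theta(\min\{z,\Phi\}).$$

*Proof.* By Lemma 2 and (1), it remains to show $W=O(\Phi)$. Let $w=\lceil10^9\Phi\rceil$. If $w>z/3$, then (1) suffices.

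Otherwise put $J=wK$ and $M=wJ=nw^2/z^2\le n/9$. By (9), $J\ge10^9>(4e^8)^2$ and $M\ge w\ln J\ge26\ln q$. Also $M\ge w\ge10^4/K$, so (4) holds. Since $\sqrt{M/K}=w$ and $q\le J^{w/26}$, Lemma 5 gives

$$W\le w+28qwJ(4e^8/J)^w\le w+28wJ^{1+w/26-w/2}\le2w.\qquad∎$$

When $K$ is large, the same tools give exact leading terms.

**Theorem 2.**

*(a) For all parameters, $W\ge2(1-1/q)$. If $z\ge2$ and $n\ge qz^2$, then*

$$W=2\Big(1-\frac1q\Big)+\Theta\Big(\frac{qz^2}n\Big).$$

*(b) Let $\gamma>0$ be a non-integer. Along any sequence of parameters with $K\to\infty$ and $\ln q/\ln K\to\gamma$,*

$$W=\min\{z,\lceil\gamma\rceil\}+1+o(1).$$

*Proof.* If $K\ge\max\{300,208\ln q\}$, then $M=K/8$ satisfies (4). For $1\le w\le n$, Lemma 5 then gives

$$W\le w(1-1/q)+60(32w)^w\,qK^{1-w}.\tag{10}$$

(a) For $K\ge300q$, the upper bound is (10) with $w=2$. For $q\le K<300q$, we have $\Phi\le3$, so Theorem 1 gives $W=O(1)=O(q/K)$.

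For the lower bounds, take an optimal scheme and let $\mathtt A$ be uniform on $\mathbb F_q^*$, so that $\mathtt Y\ge1$. Put $\Delta=W-2(1-1/q)$ and $h=\mathbb E\max\{\mathtt Y-2,0\}$. Applying (3) to $N_1$ gives $\Pr\{\mathtt Y=1\}\le W/(q-1)$. Hence

$$0\le h=W-2+\Pr\{\mathtt Y=1\}\le\frac q{q-1}\Delta.$$

This proves $\Delta\ge0$ and $h\le2\Delta$.

Now let $z\ge2$ and $q\le K$. We may assume $\Delta\le1/18$, since otherwise $\Delta\ge q/(18K)$. Let $Q(y)=F_{z-1}((y-2)/n)$, which has degree $z-2$. By (2), $Q\ge0$ on $[0,n]$, $Q(1)\ge Q(2)=1$, and $\binom y2Q(y)\le12K(y-2)$ for $3\le y\le n$. Thus

$$\mathbb E\Big[\binom{\mathtt Y}2Q(\mathtt Y)\Big]\le\Pr\{\mathtt Y=2\}+24K\Delta.\tag{11}$$

Suppose $q\ge3$. Applying (3) to $N_2(a,x)Q(\mathrm{wt}(x))$ shows that the left side of (11) is at least $(q-1)\Pr\{\mathtt Y=2\}$. Also,

$$\Pr\{\mathtt Y=2\}\ge1-\frac W{q-1}-h\ge\frac13-3\Delta\ge\frac16.$$

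Therefore $\Delta\ge(q-2)/(144K)$.

Suppose $q=2$. The secret is $1$, so $\mathtt Y$ is odd. Then $\mathbb E[\mathtt YQ(\mathtt Y)]\ge1-h\ge1/2$, while (11) gives $\mathbb E[\mathtt Y(\mathtt Y-1)Q(\mathtt Y)]\le48K\Delta$. By privacy, both expectations are unchanged when the secret is $0$. In that case $\mathtt Y$ is even, so $\mathtt Y\le\mathtt Y(\mathtt Y-1)$. Hence $\Delta\ge1/(96K)$.

(b) The upper bound follows from (1) and from (10) with $w=\lceil\gamma\rceil+1$. In particular, $W$ is bounded. For the lower bound, apply Lemma 1(a) with $k=\min\{z,\lceil\gamma\rceil\}$. Since $k-1<\gamma$, we have $\Lambda^{k-1}/q\to0$, so $\Pr\{\mathtt Y\le k\}\to0$. Hence $W\ge k+1-o(1)$. ∎

**Remark 2.** For fixed $q$, Theorem 1 reads $W=\Theta(1+z^2/n)$. The number of nodes needed to make every share as sparse as $\mathbf A$, with zero leakage, is thus of order $1/(1-s)+z/\sqrt{1-s}$. Linear schemes need order $z/(1-s)$. Table I compares the weights in several regimes.

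**Table I.** Expected number of non-zero share symbols per entry as $n\to\infty$.

| $q$ | $z$ | Best linear scheme | Minimum $W$ |
|---|---|---|---|
| fixed | $o(\sqrt n)$ | $(z+1)(1-1/q)$ | $2(1-1/q)+o(1)$ |
| $\Theta(n^{6/5})$ | $\Theta(n^{1/4})$ | $\Theta(n^{1/4})$ | $4+o(1)$ |
| $\Theta(n)$ | $\Theta(\sqrt n)$ | $\Theta(\sqrt n)$ | $\Theta(\ln n/\ln\ln n)$ |
| fixed | $\Theta(n^{3/4})$ | $\Theta(n^{3/4})$ | $\Theta(\sqrt n)$ |

## IV. Sparse Schemes with Straggler Tolerance

A scheme *tolerates $\xi$ stragglers* if, for every set of $n-\xi$ nodes, the secret is a fixed $\mathbb F_q$-linear combination of their shares. Linear decoding lets the nodes evaluate linear maps of $\mathbf A$ on their shares. Let $W_\xi$ be the minimum weight of such a scheme, and let $p$ be the characteristic of $\mathbb F_q$.

Repetition, as used in [1], stores every non-zero symbol $\xi+1$ times. We replace it by an outer scheme made of a linear code and a linear hash function, following the approach of [15].

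### A. Creation and Distribution of the Shares

Choose an integer $t\ge\max\{\xi,1\}$ and an $\mathbb F_p$-subspace $V\subseteq\mathbb F_q$ of size $L$ with $q\le L^t$. Put $n'=\lfloor n/(20t)\rfloor$ and $z'=\lfloor z/t\rfloor$, and assume $z'<n'$.

**Lemma 6.** *There exist $\mathbf H\in\mathbb F_p^{7t\times20t}$ and $\beta\in\mathbb F_q^{20t}$ with the following properties. Any $t$ columns of $\mathbf H$ are linearly independent. For every set $\mathcal T$ of $t$ coordinates, $y\mapsto\beta\cdot y$ maps*

$$U_{\mathcal T}=\{y\in V^{20t}:\mathbf Hy=0,\ y_{\mathcal T}=0\}$$

*onto $\mathbb F_q$.*

*Proof.* Since $\binom{20t}t\le(20e)^t<2^{6t}$, fewer than $p^{7t}$ non-zero vectors of $\mathbb F_p^{20t}$ have weight at most $t$. Each lies in the kernel of a uniform $\mathbf H$ with probability $p^{-7t}$, so a suitable $\mathbf H$ exists.

Each group $U_{\mathcal T}$ has at least $L^{12t}$ elements. If its image is a proper subgroup of $\mathbb F_q$, some character $\chi\ne1$ is trivial on that image. For fixed $\chi\ne1$ and uniform $\beta$, the map $y\mapsto\chi(\beta\cdot y)$ is a uniform character of $U_{\mathcal T}$. It is trivial with probability at most $L^{-12t}$. A union bound over $\chi$ and $\mathcal T$ gives failure probability at most $q2^{6t}L^{-12t}<1$. ∎

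To share $a$, draw $y\in V^{20t}$ uniformly subject to $\mathbf Hy=0$ and $\beta\cdot y=a$. Form $20t$ disjoint groups of $n'$ nodes, and give zero to all remaining nodes. Identify $V$ with the additive group of $\mathbb F_L$. Independently for each $j$, share $y_j$ within group $j$ by an additive scheme of weight $W(n',z',L)$. If $z'=0$, simply give $y_j$ to one node of the group.

### B. Analysis of the Scheme

**Theorem 3.** *Whenever a scheme over $\mathbb F_q$ tolerating $\xi$ stragglers exists,*

$$W_\xi=\Omega(\xi+W)\qquad\text{and}\qquad W_\xi=O\Big(\Big(1+\frac{\ln p}{\ln(2+K)}\Big)(\xi+W)\Big).$$

*In particular, $W_\xi=\Theta(\xi+\min\{z,\Phi\})$ for fixed characteristic $p$.*

*Proof.* A non-zero secret needs at least $\xi+1$ non-zero shares, since otherwise all of them could be erased. Together with Lemma 2 and Theorem 1, this gives the lower bound.

We next check the construction. The stragglers meet at most $t$ groups. Each remaining group yields its $y_j$ by addition, the equations $\mathbf Hy=0$ determine the missing symbols linearly, and $a=\beta\cdot y$.

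A coalition of $z$ nodes has more than $z'$ members in at most $t$ groups. Let $\mathcal T$ be a set of $t$ groups containing these. The inner schemes are private and independent given $y$, so the distribution of the coalition's view given $y$ depends only on $y_{\mathcal T}$. By Lemma 6, translation by a suitable element of $U_{\mathcal T}$ changes the secret to any desired value and preserves $y_{\mathcal T}$. The scheme is therefore perfectly private. Its weight is $20t\,W(n',z',L)$ if $z'\ge1$, and at most $20t$ if $z'=0$.

It remains to choose $t$ and $L$. If $n<40(\xi+z+1)$, then $\xi+z^2/n=\Omega(n)$, and the trivial bound $W_\xi\le n$ suffices. Assume from now on that $n\ge40(\xi+z+1)$.

If $\xi+\lceil2\Phi\rceil>z$, take $t=\xi+z+1$ and $L=q$. Then $z'=0$, and the weight is at most $20t=O(\xi+\min\{z,\Phi\})$.

Otherwise take $t=\xi+\lceil2\Phi\rceil\le z$, and let $L$ be the least power of $p$ with $L\ge\min\{tK,q\}$. By (9), $tK\ge2$ and $L^t\ge q$. Moreover, $p\le L\le\min\{q,ptK\}$, $n'\ge2z'\ge2$, and $n'/z'^2\ge tK/40\ge1/20$. Theorem 1 gives

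$$W(n',z',L)=O\Big(1+\frac{\ln p+\ln(tK)}{\ln(2+tK/60)}\Big)=O\Big(1+\frac{\ln p}{\ln(2+K)}\Big).$$

In this case $\Phi\le z$, so $t=O(\xi+W)$, and the claim follows. ∎

For example, take $q=2$, $z=\Theta(\sqrt n)$ and $\xi=\Theta(n^{1/4})$. The minimum weight is $\Theta(n^{1/4})$. Linear schemes need weight $\Omega(\sqrt n)$. By Theorem 1, so does any additive scheme on $\lfloor n/(\xi+1)\rfloor$ nodes whose shares are each copied to $\xi+1$ nodes.

## V. Conclusion and Future Directions

With many nodes, sparsity and perfect privacy are compatible far beyond what linear schemes allow. We determined the minimum weight of additive secret sharing up to absolute constants for all parameters. Over a fixed field, privacy against $o(\sqrt n)$ colluders asymptotically needs no more non-zero symbols than privacy against one node. For fixed characteristic, straggler tolerance has an additive cost, up to constant factors.

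Our constants are too large for the general construction to be practical, and we do not give an efficient sampler for growing $q$. For fixed $q$, an optimal additive scheme can be taken permutation invariant and found by a linear program of size polynomial in $n$. It remains open to find the leading constants when $z=\Omega(\sqrt n)$, to describe the transitions at integer $\gamma$ in Theorem 2(b), and to decide whether the dependence on $p$ in Theorem 3 is necessary.

## References

[1] M. Xhemrishi, M. Egger, and R. Bitar, "Efficient private storage of sparse machine learning data," arXiv:2206.06676, 2022.

[2] M. Xhemrishi, R. Bitar, and A. Wachter-Zeh, "Distributed matrix-vector multiplication with sparsity and privacy guarantees," arXiv:2203.01728, 2022.

[3] M. Egger, M. Xhemrishi, A. Wachter-Zeh, and R. Bitar, "Sparse and private distributed matrix multiplication with straggler tolerance," arXiv:2306.15134, 2023.

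[4] R. Bitar, M. Egger, A. Wachter-Zeh, and M. Xhemrishi, "Sparsity and privacy in secret sharing: A fundamental trade-off," arXiv:2308.06413, 2023.

[5] A. Shamir, "How to share a secret," *Commun. ACM*, vol. 22, 1979.

[6] R. J. McEliece and D. V. Sarwate, "On sharing secrets and Reed–Solomon codes," *Commun. ACM*, vol. 24, 1981.

[7] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson, "Bounded indistinguishability and the complexity of recovering secrets," in *CRYPTO*, 2016.

[8] A. Bogdanov, N. S. Mande, J. Thaler, and C. Williamson, "Approximate degree, secret sharing, and concentration phenomena," arXiv:1906.00326, 2019.

[9] M. Bun and J. Thaler, "A nearly optimal lower bound on the approximate degree of AC⁰," in *FOCS*, 2017.

[10] A. A. Sherstov, "The approximate degree of DNF and CNF formulas," arXiv:2209.01584, 2022.

[11] A. Tietäväinen, "An upper bound on the covering radius as a function of the dual distance," *IEEE Trans. Inf. Theory*, vol. 36, 1990.

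[12] J. Kahn, N. Linial, and A. Samorodnitsky, "Inclusion-exclusion: Exact and approximate," *Combinatorica*, vol. 16, 1996.

[13] H. Klauck, R. Špalek, and R. de Wolf, "Quantum and classical strong direct product theorems and optimal time-space tradeoffs," *SIAM J. Comput.*, vol. 36, 2007.

[14] P. Borwein and T. Erdélyi, *Polynomials and Polynomial Inequalities*. Springer, 1995.

[15] R. Cramer, I. Damgård, N. Döttling, S. Fehr, and G. Spini, "Linear secret sharing schemes from error correcting codes and universal hash functions," in *EUROCRYPT*, 2015.
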